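# HOW MANY AUDIT WAVES? MINIMAX OFF-POLICY EVALUATION WHEN TRANSITIONS ARE MISSING NOT AT RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dropout can hide the next state along with the reward. The log then does not determine which cells a policy visits, and hence does not determine where missing records should be recovered. We find the minimax rate for policy evaluation from $n$ recovered records, requested in $r$ waves, under bounded selection odds. For each finite irreducible passive law, the answer depends on one exponent $\alpha$, defined by a spectral-radius equation that can be solved before any audit. Uniformly over state refinements with that passive law, the optimal error is $n^{-\min\{1/2,\,r\alpha\}}$, up to logarithmic factors. A plan fixed in advance can therefore be polynomially suboptimal. Every further wave adds the same amount to the exponent, and a number of waves independent of $n$ and of the number of states restores the root-$n$ rate. The lower bound holds, with an arbitrarily small loss in the exponent, in Markov models with $O(n\log n)$ cells. We also find the exponents when the budget exceeds the number of cells. A policy difference has the smaller of its two policies' exponents, so cancellation of shared uncertainty does not improve the rate.

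## 1 INTRODUCTION

**Motivation.** Off-policy evaluation (OPE) targets the normalized discounted value

$$V^\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^\pi R_t. \tag{1}$$

If records are missing not at random (MNAR), the log only bounds this number. An audit recovers some of the missing records.

Anonymous (2026) shows how to plan an audit when rewards are missing but transitions are observed. Visitation is then identified, so the plan can be frozen before any outcome is recovered. Appendix F of that paper considers the case in which the reward and next state disappear together, as they do when a patient is lost to follow-up. It gives the sharp passive interval and shows that audit gains depend on the recovered outcomes. It gives no audit design or error rate for this case.

One could trace a trajectory step by step, waiting for each recovered transition before ordering the next audit. This takes a number of follow-up waves of order $\log n/(1-\gamma)$, and each wave may take months. The number of waves is therefore a resource alongside the number of records.

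**Main research questions.** When rewards and next states are jointly MNAR:

- **Q1.** What accuracy is possible with $n$ audits in $r$ waves?
- **Q2.** Can the passive log tell us whether a frozen plan suffices, and otherwise how many waves are needed?
- **Q3.** Does comparing two policies under one shared law improve the rate?

**Main result: one exponent for every number of waves.** Put a prior on the admissible kernels of each cell. Replace every transition probability by its $L^p$ norm under that prior, where $p=1/(1-\alpha)$. Let $\theta_\pi(\alpha)$ be the largest spectral radius obtainable in this way. The *audit exponent* is

$$\alpha_\pi=\sup\{\alpha\in[0,1):\gamma\,\theta_\pi(\alpha)\le1\}. \tag{2}$$

For the target $T=V^\pi$, set $\alpha_T=\alpha_\pi$. For $T=V^{\pi_1}-V^{\pi_0}$, set $\alpha_T=\min\{\alpha_{\pi_0},\alpha_{\pi_1}\}$.

Write $\mathcal R_r(n,N)$ for the minimax error over models with at most $N$ cells and the given passive law, as defined in Section 3. Under Assumptions 1–2, Theorem 4 gives, up to logarithmic factors,

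$$\sup_N\mathcal R_r(n,N)\asymp n^{-\min\{1/2,\;r\alpha_T\}}. \tag{3}$$

**Corollary 1** (The price of a frozen plan). *Under Assumptions 1–2, fix $r$ and let $N=\lceil n^\beta\rceil$. Then $\mathcal R_r(n,N)=n^{-e+o(1)}$, where*

$$e=\begin{cases}\min\{1/2,\ r\alpha_T\},&\beta>1,\\ 1/2-\beta\,(1/2-\alpha_T)_+,&0<\beta<1,\ r=1,\\ 1/2,&0<\beta<1,\ r\ge2.\end{cases}$$

*The first line is also the minimax exponent for a fixed passive model when the law of the missing records may depend on the logged history.*

**Corollary 2** (The number of waves). *Consider models satisfying Assumptions 1–2 with sensitivity level $\Gamma$ and response rates at least $\rho>0$. Put $\chi=(1-\rho)^2(\Gamma-1)^2/(4\Gamma)$. Rates below are uniform in $N$.*

1. *If $\gamma^{2r}(1+\chi)<1$, then $r$ waves attain the root-$n$ rate in every such model.*
2. *If $\gamma^2(1+\chi)>1$, then in some such model every frozen plan misses that rate by a power of $n$.*
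3. *For a fixed passive law, the least number of waves attaining the root-$n$ rate is of order $1/(1-\gamma)$ as $\gamma\to1$.*

All proofs are in Appendix B.

**The exponent by hand: two states.** Take one action, states $\{0,1\}$, and reward equal to the next state. Half of the records are missing, respondents move to either state with probability $1/2$, and $\Gamma=4$. Each transition probability then lies in $[0.35,0.65]$. The best prior puts equal mass on the two endpoints, giving

$$\theta(\alpha)=\Big(\frac{1.3^p+0.7^p}{2}\Big)^{1/p}.$$

At $\gamma=0.99$, equation (2) gives $\alpha_\pi\approx0.18$. One, two, and three waves have rates of about $n^{-0.18}$, $n^{-0.36}$, and $n^{-1/2}$. Asymptotically, halving the error multiplies the budget by about 45, 7, and 4, respectively.

**Why waves matter.** Bounded selection changes each transition only a little. Over many steps, these changes can steer discounted probability $D^{-\alpha_\pi}$ into any one of $D$ different cells, while leaving the passive law unchanged. With $D$ a large multiple of $n$, a frozen plan usually misses the chosen cell. A second wave can find it, but selection can then repeat the construction from there. Each repetition costs another factor $n^{-\alpha_\pi}$.

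**Contribution and procedure.** We prove that this obstruction is the only one, apart from sampling noise. The matching procedure computes a proposal chain from the passive law and audits paths drawn from it. After each wave, it extends the paths whose estimated likelihood ratios have grown. The estimator and the lower bound both come from the optimality condition for $\theta_\pi$ in Proposition 3.

## 2 RELATED WORK

**OPE with missing outcomes and follow-up.** Wang et al. (2025) and Wei et al. (2026) identify values under MNAR through response models or shadow variables. Double sampling recovers the outcomes themselves (Coppock et al., 2017; Levis et al., 2024). Multiwave sampling is used to learn a variance-minimizing allocation (Chen & Lumley, 2020). Aronow & Lopatto (2026) study minimax unbiased estimation of a linear total with bounded outcomes. With missing transitions the target is nonlinear in the unknown laws, and waves change the rate.

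**Horizon and limited adaptivity.** Growing likelihood ratios can prevent root-$n$ OPE in non-Markov or partially observed models (Kallus & Uehara, 2022; Hu & Wager, 2023). Those results concern a given log. With a generative model, one batch suffices when every cell is sampled enough (Li et al., 2020). Batch constraints have been studied for bandits (Perchet et al., 2016) and for linear value approximation (Zanette, 2021; Johnson et al., 2024). The last of these proves that $\Omega(\log\log d)$ batches are needed for sample efficiency in dimension $d$. We know of no earlier matching exponents for batched recovery of missing transitions. Appendix A credits the techniques that we use.

## 3 SETUP AND ASSUMPTIONS

**Environment and passive law.** The base model has finite state and action sets $\mathcal S,\mathcal A$, initial law $\nu$, and discount $\gamma\in(0,1)$. A cell $x=(s,a)$ produces a *packet* $y=(R,S')$ with $R\in[0,1]$. The packet is recorded with probability $\rho_x\in(0,1]$. Recorded packets have law $F_{1x}$, with finite support $\mathcal Y_x$. We treat this passive law as known and count only audits.

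**Assumption 1** (Bounded selection odds). *The missing-packet law is $wF_{1x}$, where $w>0$, $\mathbb E_{F_{1x}}w=1$, and $\max w\le\Gamma\min w$. The admissible full kernels are*

$$\mathcal K_x=\{\rho_xF_{1x}+(1-\rho_x)wF_{1x}\}, \tag{4}$$

*and kernels in different cells may be chosen freely. If $\rho_x=1$, take $w=1$.*

This is the joint-missingness model of Anonymous (2026, Appendix F). Each $\mathcal K_x$ is compact, convex, and contains $F_{1x}$. Every $K\in\mathcal K_x$ satisfies

$$K(y)\ge\kappa:=\Gamma^{-1}\min_{x',\,y'\in\mathcal Y_{x'}}F_{1x'}(y')\qquad(y\in\mathcal Y_x).$$

**Many cells with one passive law.** Targeting matters when cells are numerous relative to the budget. We let their number grow while keeping the local passive laws fixed.

A *refinement* is a finite MDP whose states project onto $\mathcal S$ and whose known initial law projects onto $\nu$. A known rule maps the current refined state, action, and packet to the next refined state, which projects onto $S'$. For example, the refined state may record a site, a visit number, or a summary of the history.

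A refined cell $z$ has the passive law of its projection $x(z)$. A *completion* assigns a kernel $K_z\in\mathcal K_{x(z)}$ to every refined cell. The added information may thus matter for nonrespondents even though it does not matter for respondents. Policies act on base states. We write $d^\pi(z)$ for normalized discounted occupancy.

**Assumption 2** (Communication and ambiguity). *The target is one policy value or the difference of the values of two distinct stationary policies. For each policy involved, the base chain with kernels $F_{1x}$ is irreducible, and its value is not constant over completions of the base model.*

**Audits and waves.** An audit at $z$ returns an independent draw from the missing-packet law of $z$. An $r$-wave procedure makes $r$ successive lists of audit requests, with at most $n$ requests in total. Each list may depend on random seeds and on answers from earlier waves. A *frozen* plan has $r=1$. Define

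$$\mathcal R_r(n,N)=\sup_{\substack{\text{refinements with}\\ \text{at most }N\text{ cells}}}\ \inf_{\text{procedures}}\ \sup_{\text{completions}}\ \mathbb E|\widehat T-T|. \tag{5}$$

A draw from $K_z$ costs at most one audit: simulate from $F_{1x(z)}$ with probability $\rho_{x(z)}$, and audit otherwise.

Constants $c,C,N_0$ may change between lines. They depend on the base model, target, and $r$, but not on $n$, $N$, the refinement, or the completion. Throughout, $n\ge2$.

## 4 MINIMAX RATES UNDER MISSING TRANSITIONS

### 4.1 THE AUDIT EXPONENT

Fix a policy $\pi$ and drop it from the notation for $\theta$. For $\alpha\in[0,1)$, $p=1/(1-\alpha)$, and priors $\mu_x$ on $\mathcal K_x$, define

$$\varphi_x(y)=\Big(\int K(y)^p\,\mu_x(dK)\Big)^{1/p},\qquad M_{\alpha,\mu}(s,s')=\sum_a\pi(a\mid s)\sum_{y:\,S'(y)=s'}\varphi_{sa}(y),$$

$$\theta(\alpha)=\max_\mu\ \operatorname{spr}(M_{\alpha,\mu}), \tag{6}$$

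where $\operatorname{spr}$ denotes spectral radius. These matrices are irreducible, so they have positive left and right Perron vectors. For a function $v$ on states, $v(y)$ denotes its value at the next state of $y$.

**Proposition 3** (The exponent and its proposal chain).

*(a) The function $\theta$ is continuous and nondecreasing. It satisfies $\theta(0)=1$ and $\theta(t\alpha)\le\theta(\alpha)^t$ for $t\in[0,1]$. Consequently $\alpha_\pi>0$ and $\gamma\theta(\alpha)<1$ for $\alpha<\alpha_\pi$. If $\alpha_\pi<1$, then $\gamma\theta(\alpha_\pi)=1$.*

*(b) Fix $\alpha\in(0,1)$. There is a maximizing $\mu$ with finite supports. Let $v$ be its right Perron vector and put*

$$Q(a,y\mid s)=\frac{\pi(a\mid s)\,\varphi_{sa}(y)\,v(y)}{\theta(\alpha)\,v(s)}. \tag{7}$$

*Then $Q(\cdot\mid s)$ is a probability law. For all choices $K_a\in\mathcal K_{sa}$,*

$$\sum_{a,y}Q(a,y\mid s)\Big(\frac{K_a(y)}{\varphi_{sa}(y)}\Big)^p\le1, \tag{8}$$

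*with equality if each $K_a$ lies in the support of $\mu_{sa}$.*

Consider a path $h$ from $s_0$ to $s_t$. Let step $i$ use refined cell $z_i$, base cell $x_i$, and packet $y_i$. Multiplying (7) along the path gives

$$\mathbb P^\pi(h)=Q(h)\,\theta(\alpha)^t\,\frac{v(s_0)}{v(s_t)}\prod_{i=1}^t\frac{K_{z_i}(y_i)}{\varphi_{x_i}(y_i)}. \tag{9}$$

### 4.2 POLICY VALUES AND POLICY DIFFERENCES

**Theorem 4** (Minimax error with $r$ waves). *Suppose Assumptions 1–2 hold, and fix $r\ge1$.*

*(a) If $r\alpha_T>1/2$, then for all $N\ge N_0$,*

$$c\,n^{-1/2}\le\mathcal R_r(n,N)\le C\,n^{-1/2}.$$

*The lower bound holds for every $\alpha_T$ and with unlimited adaptivity.*

*(b) If $r\alpha_T\le1/2$, then for every $\varepsilon>0$,*

$$\begin{aligned}\mathcal R_r(n,N)&\le C\,n^{-r\alpha_T}\log^4n&&\text{for all }N,\\ \mathcal R_r(n,N)&\ge c\,n^{-r\alpha_T}&&\text{if }N\ge n^C,\\ \mathcal R_r(n,N)&\ge c_\varepsilon\,n^{-r\alpha_T-\varepsilon}&&\text{if }N\ge C_\varepsilon\,n\log n.\end{aligned}$$

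*The upper bounds hold for root mean squared error. The lower bounds in (b) hold even if each audit reveals its cell's entire kernel.*

The last statement covers audits that identify whole cells, including randomized choices of which cells to activate. The theorem also applies to arbitrarily similar distinct policies. Their shared uncertainty can affect the constants, but the exponent remains the smaller of their individual exponents.

When the budget permits a census of cells, a second wave is worth more.

**Theorem 5** (More audits than cells). *Under Assumptions 1–2, suppose $N_0\le N\le n/(C\log^3n)$. For every $\varepsilon>0$,*

$$c_\varepsilon\frac{N^{(1/2-\alpha_T)_+-\varepsilon}}{\sqrt n}\le\mathcal R_1(n,N)\le C\,\frac{N^{(1/2-\alpha_T)_+}\log n}{\sqrt n}.$$

*For $r\ge2$, we have $c\,n^{-1/2}\le\mathcal R_r(n,N)\le C\sqrt{(\log n)/n}$.*

## 5 PROPOSED ESTIMATION AND AUDIT DESIGN

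We describe the procedure for one policy. For a difference, run it for both policies with half the budget each.

### 5.1 FROM AUDITS TO PATH WEIGHTS

Fix $\alpha\in(0,1/2]$ and a reward time $t$. Draw a length-$t$ path from the initial law and $Q$, updating the refined state by its known rule. At step $i$, obtain $\lceil t/\kappa\rceil$ fresh draws from $K_{z_i}$. Let $\widehat K_i$ be the fraction equal to the proposed packet $y_i$. Set

$$\xi_i=\frac{\widehat K_i}{\varphi_{x_i}(y_i)},\qquad Z_i=\prod_{l\le i}\frac{\xi_l^p}{1+1/t},\qquad f=\frac{v(s_0)}{v(s_t)}\,R(y_t)\prod_{i\le t}\xi_i. \tag{10}$$

By (9), $\theta(\alpha)^t\,\mathbb Ef=\mathbb E^\pi R_t$. The proposed path does not depend on audit answers. All audits for a path, or for a continuation of an observed prefix, can therefore be ordered in one wave.

### 5.2 ALLOCATING PATHS ACROSS WAVES

Large values of $Z^*=\max_{0\le i\le t}Z_i$ are rare but can dominate the error. We estimate each piece

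$$f_j=f\,\mathbb I\{2^{rj}\le Z^*<2^{r(j+1)}\},\qquad j=0,1,\ldots,$$

separately. A *level-$j$ unit* starts from the empty prefix with weight one. With $A=2^j$, it proceeds as follows.

- **In wave $l<r$,** draw $A$ independent continuations of the current prefix. Multiply the weight by the fraction on which $Z$ reaches $A^l$. Choose one of these uniformly and cut it at its first passage of $A^l$. If there is none, return zero.
- **In wave $r$,** draw $A$ independent continuations. Return the weight times their average of $f_j$.

Given an integer $k\ge1$, use levels $0\le j\le J=\lfloor\log_2k\rfloor$. The number of independent units at level $j$ is

$$\big\lceil k\,2^{-j}\sigma_j/\Sigma\big\rceil,\qquad \sigma_j=2^{j(1/2-r\alpha)},\qquad \Sigma=\sum_{j\le J}\sigma_j. \tag{11}$$

**Algorithm 1** (Audited OPE in $r$ waves).

1. If $r\alpha_\pi\le1/2$, take $\alpha=\alpha_\pi$. Otherwise take $\alpha=1/2$ when $r=1$, and any $\alpha\in(1/(2r),\min\{\alpha_\pi,1/2\})$ when $r\ge2$.
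2. Compute $\varphi$, $v$, and $Q$ from the passive law.
3. Set $H=\lceil\log n/\log(1/\gamma)\rceil$ and $k_t=\lfloor\kappa n/(10rt^4)\rfloor$.
4. For all $t\le H$ in parallel, run the units in (11) with $k=k_t$. Average within levels and sum over levels to obtain $\widehat f_t$. If $r=1$ and $\alpha_\pi>1/2$, instead average $k_t$ independent copies of $f$.
5. Return $(1-\gamma)\sum_{t\le H}\gamma^{t-1}\theta(\alpha)^t\widehat f_t$.

For the finitely many $n$ with $k_H=0$, return zero.

**Inference guarantee.** Chebyshev's inequality turns the bounds of Theorem 4 into confidence intervals valid for every completion. At a fixed confidence level, their lengths have the same order as the error bounds.

## 6 ILLUSTRATION AND CONCLUSION

Table 1 evaluates (2) for the two-state example. The entries come from the formula, without simulation.

**Table 1:** Audit exponents at response rate $1/2$ and $\Gamma=4$.

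| $\gamma$ | $\alpha_\pi$ | Frozen rate | Waves needed for root-$n$ |
|---|---|---|---|
| 0.95 | $>1/2$ | $n^{-1/2}$ | 1 |
| 0.98 | 0.31 | $n^{-0.31}$ | 2 |
| 0.99 | 0.18 | $n^{-0.18}$ | 3 |
| 0.999 | 0.021 | $n^{-0.021}$ | 24 |

**Conclusion.** With missing transitions, the passive log does not determine which cells matter. It still determines how often an audit plan must be revised. For a policy value, $r$ waves attain the root-$n$ rate uniformly over refinements if $\gamma\theta(1/(2r))<1$, and they cannot do so if $\gamma\theta(1/(2r))>1$.

## A CLOSEST METHODOLOGICAL BOUNDARIES

**The exponent.** With one base state, $\log\theta(\alpha)$ is $\alpha$ times a Rényi capacity of order $p$. This quantity governs strong converses in channel coding (Arimoto, 1973; Csiszár, 1995). Inequality (8) is a Markov form of the corresponding capacity optimality condition. Maximizing a Perron root over row choices is familiar from risk-sensitive control (Howard & Matheson, 1972).

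**The estimator.** The one-wave rate $k^{-(1-1/p)}$ is the usual mean-estimation rate under a $p$th moment (Bubeck et al., 2013). Our units combine splitting (Kahn & Harris, 1951; Dean & Dupuis, 2009) with the weighting of Knuth (1975). Allocation (11) follows Giles (2008).

**The lower bound.** Lemma 7 adapts random coding with a first-passage decoder (Polyanskiy et al., 2011). The induction over waves is a pointer-chasing argument in the spirit of Nisan & Wigderson (1993). Our contribution is to show that these constructions meet at the exponent $r\alpha_T$ for every passive law satisfying the assumptions.

## B PROOFS

We use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $A$ with probability at most $z/A$.

### B.1 Proof of Proposition 3

The priors form a weakly compact set. The entries of $M_{\alpha,\mu}$, and hence its spectral radius, are jointly continuous in $(\alpha,\mu)$. The maximum therefore exists and is continuous. It is nondecreasing because $L^p$ norms are. The matrix $M_{0,\mu}$ is stochastic, so $\theta(0)=1$.

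Fix $\mu$, and let $v$ be the right Perron vector of $M_{\alpha,\mu}$. Writing the exponent as a superscript, interpolation of norms gives $\varphi^{(t\alpha)}\le(\varphi^{(0)})^{1-t}(\varphi^{(\alpha)})^t$. Hölder's inequality then gives, coordinatewise,

$$M_{t\alpha,\mu}\,v^t\le(M_{0,\mu}\mathbf 1)^{1-t}(M_{\alpha,\mu}v)^t\le\theta(\alpha)^t\,v^t.$$

Thus $\theta(t\alpha)\le\theta(\alpha)^t$. If $\alpha<\alpha'<\alpha_\pi$, it follows that $\theta(\alpha)\le\gamma^{-\alpha/\alpha'}<1/\gamma$. The other consequences in (a) follow from continuity.

For (b), the matrix depends on $\mu_x$ only through finitely many moments. Carathéodory's theorem supplies a maximizer with finite supports. The eigenvector equation shows that $Q$ sums to one.

Fix $x=(s,a)$ with $\pi(a\mid s)>0$. With $v$ held fixed, $\mu_x$ maximizes $\sum_y\varphi_x(y)v(y)$. Otherwise, replacing $\mu_x$ would give a matrix $M'$ with $M'v\ge\theta v$, strictly in one coordinate. Multiplication by the positive left Perron vector of $M'$ would give $\operatorname{spr}(M')>\theta$, a contradiction.

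Differentiate this sum along $(1-u)\mu_x+u\delta_K$ at $u=0$. We obtain

$$\sum_y\varphi_x(y)v(y)\Big[\Big(\frac{K(y)}{\varphi_x(y)}\Big)^p-1\Big]\le0.$$

The left side has mean zero under $\mu_x$, so it vanishes on the support. Multiply by $\pi(a\mid s)/(\theta v(s))$ and sum over $a$ to obtain (8). □

### B.2 Upper bounds in Theorem 4

**Lemma 6** (Mean estimation in $r$ waves). *Let $Z_0=1,Z_1,\ldots,Z_t$ be a nonnegative supermartingale with $Z_{i+1}\le bZ_i$, where $b\ge1$. Suppose $0\le f\le BZ_t^{1-\alpha}$. The estimator of Section 5.2 uses at most $3rk$ continuations. Its root mean squared error for $\mathbb Ef$ is at most $C_{b,r,\alpha}B\,\psi(k)$, where*

$$\psi(k)=\begin{cases}k^{-\min\{1/2,\,r\alpha\}},&r\alpha\ne1/2,\\ k^{-1/2}\log(2k),&r\alpha=1/2.\end{cases}$$

*Proof.* Consider a level-$j$ unit with output $U_j$, and put $A=2^j$. Let $\tau_l$ be the first passage of $A^l$. Let $N_l$ count the continuations in wave $l$ that have $\tau_l\le t$.

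For $l\ge1$, let $g_l$ be the conditional mean of $f_j$ given the prefix at $\tau_l$, and put $g_0=\mathbb Ef_j$. For $l\le r$, the variable $f_j$ vanishes unless $\tau_l\le t$. Hence, for $l<r$,

$$\mathbb E\big[(N_l/A)\,g_l(\text{chosen prefix})\mid\text{earlier waves}\big]=g_{l-1}(\text{current prefix}).$$

The average in wave $r$ has conditional mean $g_{r-1}$. Iterating gives $\mathbb EU_j=\mathbb Ef_j$.

At the start of wave $l$, the current value of $Z$ is at most $bA^{l-1}$. By Ville's inequality, each continuation reaches $A^l$ with probability at most $b/A$. Thus $N_l$ is conditionally binomial with mean at most $b$ and second moment at most $2b^2$. Since $f_j\le B(2A)^{r(1-\alpha)}$,

$$U_j\le B(2A)^{r(1-\alpha)}\prod_{l=1}^r\frac{N_l}{A},\qquad \mathbb EU_j^2\le B^2(8b^2)^r\,2^{-2jr\alpha}.$$

With allocation (11), the total variance is at most $B^2(8b^2)^r\Sigma^2/k$. Each wave uses at most $k+2^{J+1}\le3k$ continuations.

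The omitted levels have $Z^*\ge k^r$. By the inequalities of Hölder and Ville, their total mean is at most

$$B\,(\mathbb EZ_t)^{1-\alpha}\,\mathbb P(Z^*\ge k^r)^\alpha\le Bk^{-r\alpha}.$$

Finally, $\Sigma=J+1$ if $r\alpha=1/2$, and $\Sigma\le Ck^{(1/2-r\alpha)_+}$ otherwise. □

We now verify the hypotheses for (10). Here $1<p\le2$. For $X\ge0$ with mean $m>0$, Jensen's inequality under the size-biased law gives

$$\mathbb EX^p\le m\,(\mathbb EX^2/m)^{p-1}\le m^p\{1+\operatorname{Var}(X)/m^2\}.$$

Given the proposed step, $\widehat K_i$ has mean $m=K_{z_i}(y_i)\ge\kappa$ and variance at most $m\kappa/t$. Therefore $\mathbb E\widehat K_i^p\le(1+1/t)m^p$. By (8), $Z$ is a supermartingale. Its successive ratios are at most $b=\kappa^{-2}$. Also $f\le BZ_t^{1-\alpha}$ with $B=3\max v/\min v$. Neither constant depends on $t$ or the refinement.

In the exceptional case of step 4, $\alpha=1/2$ and $\mathbb Ef^2\le B^2$. The plain average then satisfies the same bound with $\psi(k)=k^{-1/2}$.

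A continuation for time $t$ costs at most $2t^2/\kappa$ audits. The total cost is at most

$$\sum_t6rk_tt^2/\kappa\le0.6\,n\sum_tt^{-2}<n.$$

Truncating (1) at $H$ costs at most $\gamma^H\le1/n$. By Minkowski's inequality, the root mean squared error is at most

$$\frac1n+C\sum_{t\le H}\{\gamma\theta(\alpha)\}^t\,\psi(k_t),\qquad k_t\ge cn/t^4.$$

If $r\alpha_\pi>1/2$, then $\gamma\theta(\alpha)<1$ and $\psi(k_t)\le Ct^2n^{-1/2}$. The sum is $O(n^{-1/2})$.

If $r\alpha_\pi\le1/2$, then $\gamma\theta(\alpha)=1$ and $\psi(k_t)\le Ct^2n^{-r\alpha_\pi}\log n$. The sum is $O(n^{-r\alpha_\pi}\log^4n)$.

For a difference, add the two errors. □

### B.3 Steering probability into a chosen cell

Call a path *possible* if it has positive probability under $\pi$. This does not depend on the completion. A *tree assignment* chooses an admissible kernel for each pair consisting of a path and a next action.

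**Lemma 7** (Steering). *Suppose $\alpha=\alpha_\pi<1$, and fix a state $s^\circ$. For every integer $D\ge2$, there are tree assignments $\mathbf K^1,\ldots,\mathbf K^D$ and a prefix-free set of possible paths from $s^\circ$ to $s^\circ$, each carrying one label in $\{1,\ldots,D\}$, with the following properties. The paths have length at most $C\log D$, and for each label $u$,*

$$\sum_{h\text{ labeled }u}\gamma^{|h|}\,\mathbb P^\pi_{\mathbf K^u}(h)\ge c_1D^{-\alpha}. \tag{12}$$

*The constants do not depend on $D$.*

*Proof.* Use $\mu,\varphi,v,Q$ from Proposition 3, so that $\gamma\theta=1$. Draw a random assignment $\mathbf K$ by sampling independently from the relevant $\mu_x$ at every cell of the tree. Let $Z(h)$ be the product of $(K(y)/\varphi_x(y))^p$ along $h$. It has two properties.

First, along any fixed path, its factors are independent with mean one. The probability that $Z$ reaches $A$ along that path is therefore at most $1/A$.

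Second, for each fixed assignment, equality in (8) makes $\widetilde Q_{\mathbf K}(h)=Q(h)Z(h)$ a probability law on infinite paths.

Draw $\mathbf K$ and then a path from $\widetilde Q_{\mathbf K}$. The successive quadruples $(s,a,K,y)$ form a finite irreducible Markov chain. From $s$, the probability of $(a,K,y)$ is

$$Q(a,y\mid s)\,\mu_{sa}(K)\,\zeta,\qquad \zeta=(K(y)/\varphi_{sa}(y))^p.$$

Given $(s,a,y)$, the increment of $\log Z$ has mean $\int\zeta\log\zeta\,d\mu_{sa}$. This is nonnegative, and is zero only if $K(y)$ is constant under $\mu_{sa}$. If it were always zero, $M_{\alpha,\mu}$ would be stochastic, contradicting $\theta=1/\gamma>1$.

By the ergodic theorem, $t^{-1}\log Z_t$ therefore converges to a positive constant. Hence there is $C$ such that, for every $A\ge2$, $Z$ reaches $A$ within $C\log A$ steps with probability at least $3/4$. Let $\mathcal F(\mathbf K)$ be the set of paths of at most this length that end at the first passage of $A$. We have shown that

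$$\mathbb E\sum_{h\in\mathcal F(\mathbf K)}\widetilde Q_{\mathbf K}(h)\ge3/4.$$

Take $A=9D$ and draw $3D$ independent assignments. Label $h$ by $u$ if $h\in\mathcal F(\mathbf K^u)$ and no prefix of $h$, including $h$ itself, belongs to $\mathcal F(\mathbf K^{u'})$ for any $u'\ne u$. Labels are unique, and the labeled set is prefix-free. Put

$$G_u=\sum_{h\text{ labeled }u}\widetilde Q_{\mathbf K^u}(h)\in[0,1].$$

Independence, the first property, and a union bound give $\mathbb EG_u\ge\frac34(1-3D/A)=\frac12$. Fix a realization in which the average of the $G_u$ is at least $1/2$. At least one third of them are at least $1/4$. Keep $D$ such labels.

For a path labeled $u$, we have $Z(h)\le\kappa^{-p}A$ under $\mathbf K^u$. Equation (9), with $\gamma\theta=1$ and $1/p=1-\alpha$, gives

$$\gamma^{|h|}\mathbb P^\pi_{\mathbf K^u}(h)\ge\frac{\min v}{\max v}\,Q(h)Z(h)^{1-\alpha}\ge cD^{-\alpha}\,\widetilde Q_{\mathbf K^u}(h).$$

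Sum over the paths with that label.

Finally, extend each labeled path to $s^\circ$ by a possible path of fewer than $|\mathcal S|$ steps. This preserves prefix-freeness. It costs only a constant factor, because all packet probabilities are at least $\kappa$. □

### B.4 Lower bounds in Theorems 4 and 5

Let $\pi$ be a policy with $\alpha_\pi=\alpha_T$. For a difference, call the other policy $\pi'$ and take $T=V^\pi-V^{\pi'}$, since the sign is immaterial.

Our refinements consist of *blocks* and one *plain copy* of the base model. Any step whose destination is not specified below enters the plain copy and stays there. Kernels equal $F_1$ unless specified otherwise.

**A terminal block.** Let $U^\pi$ be the unnormalized state-value function under $F_1$. Define

$$\Delta^\pi_x(K)=\sum_y\{K(y)-F_{1x}(y)\}\{R(y)+\gamma U^\pi(y)\}.$$

If this vanished for every admissible kernel at every cell used by $\pi$, then $U^\pi$ would solve the Bellman equation of every completion. Assumption 2 excludes this. Choose $x^\circ=(s^\circ,a^\circ)$ and $K^\circ\in\mathcal K_{x^\circ}$ with $\pi(a^\circ\mid s^\circ)>0$ and $\Delta^\pi_{x^\circ}(K^\circ)\ne0$.

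To *perturb* a cell over $x^\circ$ by $\eta\in[0,1]$ is to replace its kernel by $F_{1x^\circ}+\eta(K^\circ-F_{1x^\circ})$. Its audit law changes from $F_{1x^\circ}$ to $\{1+\eta(w^\circ-1)\}F_{1x^\circ}$, where $w^\circ$ is the weight of $K^\circ$ in (4). The Kullback–Leibler divergence of the new audit law from the old is at most their $\chi^2$ divergence, hence at most $\Gamma^2\eta^2$.

For a single value, the terminal block is one state over $s^\circ$. Let $z_1$ be its cell with action $a^\circ$. It is visited at most once, and all later kernels equal $F_1$. Perturbing it changes the value by $\eta e$, where $e=d^\pi(z_1)\Delta^\pi_{x^\circ}(K^\circ)$.

For a difference, we must rule out cancellation. Under $F_1$, each policy defines a probability law on first-return excursions from $s^\circ$. These laws differ. Indeed, a shortest possible path to a state where the policies disagree has the same positive probability under both, and the next action laws then differ. Thus some excursion $h^\circ$ satisfies

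$$\lambda:=\mathbb P^{\pi'}(h^\circ)/\mathbb P^\pi(h^\circ)<1.$$

Let the terminal block be a copy of this path, with distinct states at successive positions. Let $z_1,z_2$ be the cells with action $a^\circ$ at its first and last states. Define $e$ as above, define $e'$ similarly for $\pi'$, and put $g=\gamma^{|h^\circ|}\mathbb P^\pi(h^\circ)$.

Perturbing $z_1$ changes $T$ by $\eta(e-e')$. Perturbing $z_2$ changes it by $\eta g(e-\lambda e')$. Since

$$(1-\lambda)e=(e-\lambda e')-\lambda(e-e'),$$

one of the changes has magnitude at least $\eta g(1-\lambda)|e|/2$. For either kind of target, some perturbation of one terminal cell therefore gives

$$|\text{change in }T|\ge c\,\eta\,d^\pi(z_1). \tag{13}$$

**The network.** Choose $s_0$ with $\nu(s_0)>0$. Its initial mass starts on a private copy of a possible path to $s^\circ$, called the entry path. Other initial states start in the plain copy.

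When $\alpha_T<1$, Lemma 7 defines a *steering block*, whose states are the proper prefixes of the labeled paths. It has at most $D^C$ states.

Fix integers $k,L$ and put $M=D^k$. For each layer $\ell<L$ and address $i\in\{1,\ldots,D\}^k$, create a steering block. In layer $L$, create a terminal block for each address. The entry path leads to a fixed address $i_0$ in layer zero. Completing a path labeled $u$ leads to the next layer, at the address obtained by deleting the first symbol and appending $u$. This defines a refinement with at most $C(L+1)D^{k+C}$ cells.

Draw $\mathbf u=(u_1,\ldots,u_L)$ uniformly. It determines a *route* $i_0,\ldots,i_L$, with $i_\ell=(u_{\ell-k+1},\ldots,u_\ell)$ for $\ell\ge k$. The *reference completion* puts assignment $\mathbf K^{u_{\ell+1}}$ on block $(\ell,i_\ell)$ for each $\ell<L$. The *alternative completion* also perturbs terminal block $(L,i_L)$ as in (13). By (12), their targets differ by at least

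$$G=c\,\eta\,(c_1D^{-\alpha_T})^L \tag{14}$$

for every $\mathbf u$.

Suppose the two joint laws of $(\mathbf u,\widehat T)$ are within total variation distance $1/2$. For any estimate, the two absolute errors sum to at least $G$. Integrating over the common part of the laws shows that the worst-case risk is at least $G/4$. We apply this observation three times.

**The root-$n$ lower bound.** Take $L=k=0$, so that there is one terminal block and Lemma 7 is not needed. Set $\eta^2=1/(2\Gamma^2n)$. For any adaptive procedure, the chain rule bounds the divergence between the two experiments by $n\Gamma^2\eta^2=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. The risk is at least $cn^{-1/2}$, with a constant number of cells.

**The $r$-wave lower bound.** Take $L=rk$, $\eta=1$, and $M\ge2rn$. Couple the runs under all completions by using the same procedure seed and, at each cell, the same uniform variables to generate answers. Completions that agree at a cell give the same answers there.

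For $j=1,\ldots,r$, let $P_j$ be the reference completion with its route blocks in layers $\ell\ge(j-1)k$ reset to $F_1$. It depends only on $u_1,\ldots,u_{(j-1)k}$. Let $E_j$ be the event that the run on $P_j$ audits a route block in a layer $\ell\ge jk$.

For every such layer, $i_\ell$ is uniform and independent of that run. Each audit hits the route there with probability at most $1/M$. Hence

$$\mathbb P(E_1\cup\cdots\cup E_r)\le rn/M\le1/2.$$

Outside this union, we claim the following for $j=1,\ldots,r+1$. All completions that agree with the reference outside the route blocks in layers $\ell\ge(j-1)k$ produce the same requests in waves $1,\ldots,j$. Here the request in wave $r+1$ means the final estimate.

The claim is immediate for $j=1$. Suppose it holds for $j\le r$, and consider completions that differ from the reference only in route layers $\ell\ge jk$. Their requests through wave $j$ equal those of $P_j$. Since $E_j$ fails, these requests avoid all cells where they differ. Their answers agree, and so do their next requests. This proves the claim.

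At $j=r+1$, the reference and alternative give the same estimate. The total variation distance is therefore at most $1/2$, and the risk is at least $c(c_1D^{-\alpha_T})^{rk}$. The argument is unchanged if an answer reveals the cell's kernel.

Taking $k=1$ and $D=2rn$ gives $cn^{-r\alpha_T}$ with at most $n^C$ cells.

Alternatively, fix $D$ so large that $c_1\ge D^{-\varepsilon/r}$, and take $k=\lceil\log_D(2rn)\rceil$. This gives $c_\varepsilon n^{-r\alpha_T-\varepsilon}$ with at most $C_\varepsilon n\log n$ cells. Theorem 4 is proved. □

**The frozen lower bound in Theorem 5.** If $\alpha_T\ge1/2$, use the root-$n$ bound. Otherwise fix $D$ with $c_1\ge D^{-\varepsilon/2}$. Take $L=k$, with $k$ as large as the limit of $N$ cells permits. Then $c_\varepsilon N/\log N\le M\le N\le n$.

A frozen request list is independent of the uniform terminal address. Its expected number of audits in the route's terminal block is at most $n/M$. Set $\eta^2=M/(2\Gamma^2n)$. The divergence between the joint laws of $\mathbf u$, the requests, and the answers is then at most $1/2$. By Pinsker's inequality and (14), the risk is at least

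$$c\sqrt{M/n}\;M^{-\alpha_T-\varepsilon/2}\ge c_\varepsilon N^{1/2-\alpha_T-\varepsilon}n^{-1/2}.\qquad\square$$

### B.5 Upper bounds in Theorem 5

It suffices to treat one policy. Let $H$ be as in Algorithm 1, let $V_H$ be (1) truncated at $H$, and put $d_t(z)=\mathbb P^\pi(z_t=z)$.

**A plug-in bound.** Given probability laws $q_t$ on cells, put $\bar q_t=q_t+1/N$. For each $t\le H$ and each cell $z$, take

$$m_{t,z}=\lceil n\bar q_t(z)/(6H)\rceil$$

fresh draws from $K_z$, with empirical law $\widehat K_{t,z}$. Since $n\ge CN\log^3n$, this uses at most $n/2$ audits, and $m_{t,z}\ge H/\kappa$.

Let $\widehat V$ and $\widehat d_t$ be the truncated value and cell distributions of the time-dependent model $(\widehat K_{t,z})$. Replacing one layer at a time gives

$$\widehat V-V_H=\sum_{t\le H}\gamma^{t-1}\sum_z\widehat d_t(z)\sum_y\{\widehat K_{t,z}(y)-K_z(y)\}\,g_{t,z}(y).$$

Here $g_{t,z}(y)\in[0,1]$ is the true expected normalized return from steps $t,\ldots,H$, given cell $z$ and packet $y$. The terms indexed by $(t,z)$ are centered and uncorrelated, since $\widehat d_t$ uses only earlier layers.

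Independence across cells and the multinomial covariance formula give

$$\mathbb E[\widehat K_{t,z}(y)\widehat K_{t,z'}(y')]\le(1+1/H)\,K_z(y)K_{z'}(y').$$

Expand $\widehat d_t(z)^2$ over pairs of paths and use independence across layers. This yields $\mathbb E\widehat d_t(z)^2\le(1+1/H)^Hd_t(z)^2\le3d_t(z)^2$. Thus

$$\mathbb E(\widehat V-V_H)^2\le\frac{CH}{n}\sum_{t\le H}\sum_z\frac{\gamma^{2t}d_t(z)^2}{\bar q_t(z)}. \tag{15}$$

**One wave.** Take $\alpha=\min\{\alpha_\pi,1/2\}$, and let $q_t$ be the law of $z_t$ under $Q$. By (8), (9), and $\gamma\theta(\alpha)\le1$, the $t$-step likelihood ratio multiplied by $\gamma^t$ has $L^p(Q)$ norm at most $C$. Conditioning on $z_t$ and using $\bar q_t\ge q_t$ gives

$$\sum_z\{\gamma^td_t(z)\,\bar q_t(z)^{-\alpha}\}^p\le C.$$

Because $p\le2$, the corresponding sum of squares is also bounded. Since $\bar q_t\ge1/N$, the inner sum in (15) is at most $CN^{1-2\alpha}$. The mean squared error is at most $CH^2N^{1-2\alpha}/n$.

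**Two waves.** In the first wave, take $\lfloor n/(2N)\rfloor$ draws from every cell's kernel. Hoeffding's inequality and a union bound apply because $n/N\ge C\log^3n$. With probability at least $1-1/n$, every empirical packet probability is at least $H/(H+1)$ times its true value.

Let $q_t$ be the cell distributions of $\pi$ in this pilot model. On that event, $q_t\ge d_t/3$. Use the plug-in estimator in the second wave. Conditionally on such a pilot, (15) is at most $CH/n$. The remaining event contributes at most $1/n$, since $\widehat V,V_H\in[0,1]$.

In both cases, $|V^\pi-V_H|\le1/n$. □

### B.6 Proof of Corollary 1

For $\beta>1$, apply Theorem 4 and let $\varepsilon$ decrease to zero. For $\beta<1$, apply Theorem 5 in the same way.

In the history-dependent model, each history–action pair is a cell. Section B.2 does not use finiteness of the refinement, so its upper bounds apply. In the networks of Section B.4, the refined state is a function of the history. Their completions are thus history-dependent completions, and an audit at a history can be answered by an audit at its refined cell. The lower bounds apply as well. □

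### B.7 Proof of Corollary 2

Concavity of $u\mapsto u^{1/p}$ gives

$$\sum_y\varphi_x(y)\le\max_{K\in\mathcal K_x}\|K/F_{1x}\|_{L^p(F_{1x})}. \tag{16}$$

The largest of these bounds controls all row sums, and hence $\theta$. In the two-state example, the equal mixture of endpoints attains (16), which proves the formula in Section 1.

If $l=\min w$, then $w\in[l,\Gamma l]$ and $\mathbb Ew=1$. Therefore

$$\operatorname{Var}(w)\le(\Gamma l-1)(1-l)\le(\Gamma-1)^2/(4\Gamma).$$

By (16), $\theta(1/2)^2\le1+\chi$. Proposition 3 gives $\theta(1/(2r))\le(1+\chi)^{1/(2r)}$. Under the condition of part 1, continuity gives $\alpha_T>1/(2r)$, and Theorem 4(a) applies.

For part 2, take $B$ states, one action, response rate $\rho$, and uniform respondent transitions. Reward the event of moving to the first state. Let the prior choose a uniform subset of $qB$ states and make $w$ exactly $\Gamma$ times larger there than elsewhere. At $p=2$, every row sum equals

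$$\Big[1+(1-\rho)^2\frac{q(1-q)(\Gamma-1)^2}{\{1+q(\Gamma-1)\}^2}\Big]^{1/2}.$$

This tends to $\sqrt{1+\chi}$ as rational $q$ tends to $1/(1+\Gamma)$. Some such model therefore has $\gamma\theta(1/2)>1$ and $\alpha_\pi<1/2$. Apply Theorem 4(b).

For part 3, note that $\theta$ does not depend on $\gamma$. Proposition 3 gives $\log\theta(\alpha)\le C\alpha$ for $\alpha\le1/2$. Fix a prior that is nondegenerate at some cell used by $\pi$. At $\alpha=0$, the derivative of $\varphi_x(y)$ is

$$\mathbb E[K(y)\log K(y)]-\mathbb EK(y)\,\log\mathbb EK(y).$$

These derivatives are nonnegative, and at least one is positive. The simple Perron root then has a positive derivative, because its left and right eigenvectors are positive. Thus $\log\theta(\alpha)\ge c\alpha$ for small $\alpha$. It follows that $\alpha_T\asymp1-\gamma$ as $\gamma\to1$. By Theorem 4, the least sufficient number of waves lies between $1/(2\alpha_T)$ and $1/(2\alpha_T)+1$. □

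## C ASSUMPTION SCOPE AND LIMITATIONS

**Passive data and audit validity.** The upper bounds assume a known passive law, a supply of missing records at the requested cells, and outcome-independent recovery. Algorithm 1 requests only cells reached within $O(\log n)$ steps. We do not determine the smallest passive log that suffices.

**Meaning of the lower bounds.** They hold for each base passive law, in the worst refinement of that law. A particular refinement may be easier, and a valid parametric response model would change the problem. Reducible chains and continuous packet supports are not covered.

**Remaining gaps.** We do not determine the logarithmic factors when $r\alpha_T\le1/2$. For $r\ge2$, we also do not resolve the transition between Theorems 4 and 5 in the window $n/\log^3n\lesssim N\lesssim n\log n$. The constants in Algorithm 1 were chosen for the proof and have not been tuned or tested at practical budgets.
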